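# Sharp condition number theorems in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex programs with finitely many inequality constraints, Lipschitz gradients and a Slater point, with the condition number and the Kojima pseudo-distance introduced by Zolezzi. The distance to ill-conditioning is computed exactly. The formula shows that the lower bound of Zolezzi's condition number theorem fails as stated, and it gives an upper bound of order $\mathrm{cond}^{-1/2}$ without second order assumptions. If the ill-conditioned problems must keep the given critical point, the distance is at least $1/\mathrm{cond}$. Suppose that the data are bounded, and that the Slater margin and the positive multipliers are bounded away from zero. Then this second distance is $O(\mathrm{cond}^{-1/2})$ if the functions entering the Lagrangian are $C^2$, and $O(\mathrm{cond}^{-1/3})$ if all but one are. With two exceptions it need not tend to zero. All exponents are optimal. Apart from the cube root estimate, the results extend to Hilbert spaces, and in part to Banach spaces.

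**Keywords** Convex programming · Condition number theorem · Distance to ill-conditioning · Kojima function

**Mathematics Subject Classification** 90C31 · 90C25

## 1 Introduction

Let $Q$ be the problem of minimizing a convex function $f$ under the convex constraints
$$g_1(x)\le 0,\dots,g_q(x)\le 0 .$$
We address two questions. The first is to compute the distance from $Q$ to the set $IC$ of ill-conditioned convex problems. The second is to find the best bounds of this distance by powers of the condition number of $Q$. For matrices, the Eckart–Young theorem answers both.

The starting point is the paper [18] of Zolezzi. There the condition number is the Lipschitz modulus of the primal-dual solution under canonical perturbations, and problems are compared through their Kojima functions. The main theorem of [18] asserts that
$$\frac1{(1+L)\operatorname{cond}Q}\le \operatorname{dist}(Q,IC)\le\frac{F(2+L)}{\alpha\operatorname{cond}Q}.\tag{1}$$
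Here $F$ and $L$ are the Lipschitz constants of $\nabla f$ and $g$. The constant $\alpha$ is built from the Clarke Jacobian of the Kojima function, which is assumed nonsingular. Upper bounds of this type were later given for nonconvex problems [19] and for general perturbations [20]. A lower bound for the distance to a special class of ill-conditioned problems appears in [19], and the unconstrained case is treated in [17].

Both sides of (1) can be improved. By inequality (22) of [18], the right-hand side is never smaller than $F$. So (1) does not show that a problem with a large condition number is close to $IC$. The left-hand inequality is false as stated (Example 1), because the distance ignores canonical perturbations, which move the solution.

We replace (1) by an exact formula, and deduce explicit upper bounds without any second order assumption. We then consider the ill-conditioned problems having the same critical point as $Q$. For these the lower bound holds, with the optimal constant 1. The best uniform upper bound depends on how many of the functions entering the Lagrangian fail to be $C^2$. Its exponent is $1/2$ if none fails and $1/3$ if one fails. If two fail, there is no bound tending to zero.

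Related work includes the radius theorems of [5, 7], in which a mapping is perturbed by arbitrary linear or Lipschitz functions. The paper [4] treats monotone mappings and the strong second order sufficient condition, and [8] computes the radius of linear independence of the constraints at a given point. In our setting the objective and the constraints are perturbed together, and each must remain convex. This requirement is the source of the cube root, and of the failure for two nonsmooth functions. The square root is familiar from eigenvalue bounds for saddle point matrices [16].

The definitions are in Sect. 2, and Sect. 3 gives four examples. The results are stated in Sect. 4 and extended to infinite dimensions in Sect. 5. All proofs are in Sect. 6.

## 2 Problem statement and assumptions

Let $E=\mathbb R^n$ carry any norm $\|\cdot\|$, and measure gradients in the dual norm. On $\mathbb R^q$, $q\ge1$, we write $|\cdot|$ for the $\ell_1$ norm and $|\cdot|_\infty$ for the maximum norm. Products carry the sum norm. Let $B\subset E$ be an open ball of diameter $\Delta$, and let Lip denote the Lipschitz constant on $B$.

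For a problem $Q=(f,g)$ with $f,g_1,\dots,g_q:B\to\mathbb R$ we use the following conditions from [18].

**(A1)** The functions $f,g_1,\dots,g_q$ are convex and have Lipschitz gradients on $B$.

**(A2)** For some $x_0\in B$ and $\varepsilon>0$ we have $g_j(x_0)\le-\varepsilon$ for all $j$.

For $p=(a,b)\in E^*\times\mathbb R^q$, the problem $Q(p)$ is to minimize $f(x)-\langle a,x\rangle$ over $x\in B$ with $g(x)\le b$. A *solution* of $Q(p)$ is a pair $(x,u)\in B\times\mathbb R^q$ with
$$\nabla f(x)+\sum_ju_j\nabla g_j(x)=a,\quad g(x)\le b,\quad u\ge0,\quad u\cdot(g(x)-b)=0.\tag{2}$$
Solutions are the saddle points of the Lagrangian, so they form a convex set.

We call $Q$ *well-conditioned* if $Q(p)$ has exactly one solution $s(p)$ for all small $p$, and
$$\operatorname{cond}Q=\limsup_{p',p''\to0}\frac{\|s(p'')-s(p')\|}{\|p''-p'\|}<\infty .$$
The set $IC$ consists of the problems which fulfil (A1) and (A2), have solutions for all small $p$, and are not well-conditioned.

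The Kojima function [11] of $Q$ is
$$K(x,y)=\Big(\nabla f(x)+\sum_jy_j^+\nabla g_j(x),\ g(x)-y^-\Big),$$
where $y_j^+=\max\{y_j,0\}$ and $y_j^-=\min\{y_j,0\}$. Fix $r\ge0$ and put $D=\{y:|y|\le r\}$. If $\bar Q=(\bar f,\bar g)$ has Kojima function $\bar K$, then $\operatorname{dist}(Q,\bar Q)$ is the Lipschitz constant of $\bar K-K$ on $B\times D$. The distance to a set is the corresponding infimum. With $\varphi=\bar f-f$ and $\gamma=\bar g-g$ we have
$$\max\{\operatorname{Lip}\nabla\varphi,\operatorname{Lip}\gamma\}\le\operatorname{dist}(Q,\bar Q)\le\operatorname{Lip}\nabla\varphi+\operatorname{Lip}\gamma+r\max_j\operatorname{Lip}\nabla\gamma_j.\tag{3}$$
For the first inequality take $y=0$. For the second vary $x$ and $y$ separately, using $\|\nabla\gamma_j(x)\|\le\operatorname{Lip}\gamma$.

Given a solution $(\bar x,\bar u)$ of $Q=Q(0)$, we write
$$I=\{j:g_j(\bar x)=0\},\quad I^+=\{j:\bar u_j>0\},\quad \mathcal L=f+\bar u\cdot g,\quad\Lambda=\operatorname{Lip}\nabla\mathcal L,$$
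$$\sigma=\min\Big\{\Big\|\sum_{j\in I}w_j\nabla g_j(\bar x)\Big\|:w\in\mathbb R^I,\ |w|=1\Big\},$$
with $\sigma=+\infty$ if $I$ is empty. As before, $F=\operatorname{Lip}\nabla f$ and $L=\operatorname{Lip}g$.

If $Q$ is well-conditioned, $IC_0$ denotes the set of all $\bar Q\in IC$ which have $(\bar x,\bar u)$ as a solution and satisfy $\bar g(\bar x)=g(\bar x)$. Equivalently, $\bar K$ vanishes at the critical point $(\bar x,\bar u+g(\bar x))$ of $Q$. Whenever $IC_0$ occurs we assume $r>|\bar u|$. Clearly $\operatorname{dist}(Q,IC)\le\operatorname{dist}(Q,IC_0)$.

For a function $\psi$ with Lipschitz gradient and distinct $x',x''\in B$, put
$$[\psi](x',x'')=\frac{\langle\nabla\psi(x'')-\nabla\psi(x'),x''-x'\rangle}{\|x''-x'\|^2},\qquad\mu(\psi)=\inf[\psi].$$
Thus $\psi$ is convex if and only if $\mu(\psi)\ge0$, and then $\mu(\psi)$ is its modulus of strong convexity. A vector is *mixed* if it has both a positive and a negative component. We put
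$$\tau(g)=\inf\Big\{\Big\|\sum_{j=1}^qw_j\nabla g_j(x)\Big\|:x\in B,\ w\text{ mixed},\ |w|_\infty=1\Big\},$$
so that $\tau(g)=+\infty$ if $q=1$.

*Remark* We let $p$ range over a full neighbourhood of 0, whereas [18] also allows subsets. In [18] the ball $D$ depends on the two problems compared. This does not affect Theorem 1 and Corollary 1, whose proofs use only $0\in D$. Finally, [18] uses the $\ell_1$ norm for both points and gradients. This changes distances and condition numbers by factors depending only on the dimension and the chosen norm.

## 3 Examples

In the plane we use the Euclidean norm, the unit disc $B$ and $r=3$. The parameter $\delta$ lies in $(0,1]$. Well-conditioning is checked by Proposition 1 of Sect. 6.

**(1)** Let $n=q=1$, $B=(-2,2)$, $f(x)=x^4/4-x$ and $g(x)=x-3$. Then $s(a,b)=((1+a)^{1/3},0)$, so $\operatorname{cond}Q=1/3$. The Jacobian of $K$ at the critical point is nonsingular. The problem $(x^4/4,g)$ belongs to $IC$ and has distance 0 from $Q$. Hence the lower bound in (1), which equals $3/2$, fails.

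**(2)** Let $n=q=1$, $B=(-1,1)$, $f(x)=\delta x^2/2$ and $g=-1$. Then $\operatorname{cond}Q=1/\delta$. The problems $(tx^4,g)$, $t>0$, lie in $IC_0$. Letting $t\to0$ gives $\operatorname{dist}(Q,IC_0)\le1/\operatorname{cond}Q$.

**(3)** Let $n=q=2$ and
$$f(x)=\tfrac12\|x\|^2-2x_2,\qquad g_1(x)=x_2+\delta x_1,\qquad g_2(x)=x_2-\delta x_1 .$$
For $a=0$ and small $b=(t,-t)$ the solution is
$$x=(t/\delta,0),\qquad u=\big(1-t/(2\delta^2),\,1+t/(2\delta^2)\big).$$
Thus $\operatorname{cond}Q\ge1/(2\delta^2)$. Since $\mu(f)=1$ and $\tau(g)\ge\delta$, Theorem 1 below gives
$$\operatorname{dist}(Q,IC)\ge\delta\ge(2\operatorname{cond}Q)^{-1/2}.$$
So the product of distance and condition number is unbounded, although the data stay bounded.

**(4)** Let $n=2$, $q=1$, $f(x)=-\delta x_2$ and $g(x)=x_2+\|x\|^2/2$. The pair $((t,0),\delta)$ solves $Q((\delta t,0),t^2/2)$. Hence $\bar u=\delta$ and $\operatorname{cond}Q\ge1/\delta$.

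If $\operatorname{dist}(Q,\bar Q)<1/2$, the choices $y=0$ and $y=1$ give $\operatorname{Lip}\nabla(\bar g-g)<1$. Then $\bar g$ is strongly convex and $\nabla\bar g(0)\ne0$, so $\bar Q\notin IC_0$ by Proposition 1. Thus $\operatorname{dist}(Q,IC_0)\ge1/2$. A uniform upper bound of this distance which tends to zero therefore requires control of the smallest positive multiplier.

## 4 Main results

We first compute the distance to ill-conditioning.

**Theorem 1** *If $Q=(f,g)$ fulfils (A1), then*
$$\operatorname{dist}(Q,IC)=\min\{\mu(f),\tau(g)\}.\tag{4}$$

In particular the distance vanishes for every linear program. Since $\mu(f)\le F$, the formula contains the estimate $\operatorname{dist}(Q,IC)\le F$, from which the upper bound in (1) is derived in [18]. It also gives bounds which decay with the condition number.

**Corollary 1** *Let $Q$ be well-conditioned and fulfil (A1) and (A2). Then $\operatorname{cond}Q>0$, $\sigma>0$, and*
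$$\operatorname{dist}(Q,IC)\le\frac{(1+2\Lambda/\sigma)^2}{\operatorname{cond}Q},\tag{5}$$
$$\operatorname{dist}(Q,IC)\le\max\Big\{q,\frac{F\Delta}\varepsilon\Big\}\Big(\frac1{\operatorname{cond}Q}+2\sqrt{\frac\Lambda{\operatorname{cond}Q}}\Big).\tag{6}$$

The constant in (5) involves the active gradients in place of a generalized Jacobian. Estimate (6) is independent of $\sigma$ too, and Example 3 shows that its exponent is optimal.

By Example 1, a lower bound in terms of $\operatorname{cond}Q$ requires a restriction on the competing problems. It is enough to keep the critical point fixed, as is customary in radius theorems.

**Theorem 2** *Let $Q$ be well-conditioned and fulfil (A1) and (A2). Then*
$$\operatorname{dist}(Q,IC_0)\ge\frac1{\operatorname{cond}Q}.$$

Equality holds in Example 2. We turn to upper bounds for this larger distance. For $M\ge1$, let $\mathcal P(M)$ be the class of well-conditioned problems which fulfil (A1) and (A2), and for which the following are at most $M$:

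- the numbers $q$, $r$, $\Delta$ and $1/\varepsilon$;
- the Lipschitz constants of $f$, $g$, $\nabla f$ and all $\nabla g_j$;
- the numbers $1/\bar u_j$, $j\in I^+$.

Strict complementarity is not required. Let $N(Q)$ be the number of functions among $f$ and $g_j$, $j\in I^+$, which are not $C^2$ on any neighbourhood of $\bar x$.

**Theorem 3** *Let the norm of $E$ be Euclidean. There is $C$, depending only on $M$, such that every $Q\in\mathcal P(M)$ with $N(Q)\le1$ and $\operatorname{cond}Q\ge C$ satisfies*
$$\operatorname{dist}(Q,IC_0)\le C(\operatorname{cond}Q)^{-1/(N(Q)+2)}.$$

Neither the exponents nor the restriction on $N(Q)$ can be improved, even with two variables.

**Theorem 4** *There is $M$ with the following property. For each $N\in\{0,1,2\}$ there are problems $Q_\delta\in\mathcal P(M)$, $0<\delta\le1$, in the Euclidean plane, such that $N(Q_\delta)\le N$, $\operatorname{cond}Q_\delta\to\infty$ as $\delta\to0$, and*
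$$200\operatorname{dist}(Q_\delta,IC_0)\ge\begin{cases}(\operatorname{cond}Q_\delta)^{-1/2}&\text{if }N=0,\\(\operatorname{cond}Q_\delta)^{-1/3}&\text{if }N=1,\\1&\text{if }N=2.\end{cases}$$
*For $N=1$ a single linear constraint suffices.*

Together, Theorems 2–4 give the following statement.

**Condition number theorem** *Let $E$ be Euclidean, $Q\in\mathcal P(M)$ and $\kappa=\operatorname{cond}Q\ge C$, with $C$ as in Theorem 3. Then*
$$\frac1\kappa\le\operatorname{dist}(Q,IC_0)\le\begin{cases}C\kappa^{-1/2}&\text{if }N(Q)=0,\\C\kappa^{-1/3}&\text{if }N(Q)=1.\end{cases}$$
*For large $M$ the three exponents are optimal, and no function of $\kappa$ tending to zero bounds $\operatorname{dist}(Q,IC_0)$ from above on all of $\mathcal P(M)$.*

## 5 Extension to the infinite dimensional setting

The definitions of Sect. 2 apply to any real Banach space $E\ne\{0\}$, with Fréchet derivatives. In [18] only the lower bound is considered in this setting.

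**Theorem 5** *Let $E$ be a Banach space, and let $Q$ be well-conditioned and fulfil (A1) and (A2). Then $E$ is isomorphic to a Hilbert space, and Theorem 1, Corollary 1 and Theorem 2 hold for $Q$ in the given norm of $E$. If $E$ is a Hilbert space, Theorem 3 holds for $N(Q)=0$.*

Our proof of the cube root estimate uses compactness of the unit sphere. We do not claim that estimate in infinite dimensions.

## 6 Auxiliary results and proofs

Unless stated otherwise, $E$ is a Banach space and all functions have Lipschitz gradients. The *direction* of a pair $x'\neq x''$ is $(x''-x')/\|x''-x'\|$. Put
$$\mu(\psi,x)=\liminf_{x',x''\to x}[\psi](x',x'').$$
This is lower semicontinuous in $x$ and superadditive in $\psi$. The value of $[\psi]$ on a segment is the mean of its values on the two halves. Repeated bisection therefore gives
$$\mu(\psi)=\inf_{x\in B}\mu(\psi,x).\tag{7}$$

Let $Q$ fulfil (A1) and (A2) and have a solution $(\bar x,\bar u)$. For $j\in I$, convexity gives $\langle\nabla g_j(\bar x),x_0-\bar x\rangle\le-\varepsilon$. Hence
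$$\Big\|\sum_{j\in I}w_j\nabla g_j(\bar x)\Big\|\ge\frac\varepsilon\Delta|w|\qquad\text{if }w\in\mathbb R^I\text{ is not mixed}.\tag{8}$$

We also need a local form of the Baillon–Haddad inequality [1]. For $x',x''$ near $\bar x$, put $h=x''-x'$ and $z=\nabla\mathcal L(x'')-\nabla\mathcal L(x')$. Then
$$\|z\|^2\le\Lambda\langle z,h\rangle.\tag{9}$$
To see this, assume $\Lambda>0$ and let $\|d\|=\|z\|/\Lambda\le\|h\|$. Bound $\mathcal L(x''-d)$ from below by the tangent at $x'$, and from above by the quadratic estimate at $x''$. This gives
$$\langle z,d\rangle-\tfrac\Lambda2\|d\|^2\le\mathcal L(x'')-\mathcal L(x')-\langle\nabla\mathcal L(x'),h\rangle .$$
Take the supremum over $d$, and add the same inequality with $x'$ and $x''$ exchanged.

Finally we set
$$Ah=(\langle\nabla g_j(\bar x),h\rangle)_{j\in I^+},\qquad\Phi(x)=\mathcal L(x)+\frac12\sum_{j\in I^+}\langle\nabla g_j(\bar x),x-\bar x\rangle^2 .$$

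**Lemma 1** *Let $Q$ and $(\bar x,\bar u)$ be as above, and let $p_k',p_k''\to0$. Let $(x_k',u_k')\ne(x_k'',u_k'')$ be solutions of $Q(p_k')$ and $Q(p_k'')$ converging to $(\bar x,\bar u)$, and let $\nu_k$ be their distance. Suppose that*
$$\|p_k''-p_k'\|/\nu_k\to\pi<\infty,\qquad\|x_k''-x_k'\|/\nu_k\to\theta .$$
*If $I$ is empty then $\theta=1$, and otherwise*
$$\sigma(1-\theta)\le\pi+\sqrt{\Lambda\pi}.\tag{10}$$
*If $\theta>0$, the directions $v_k$ of the pairs $x_k',x_k''$ satisfy*
$$\limsup[\mathcal L](x_k',x_k'')\le\pi/\theta^2,\qquad\limsup|Av_k|\le\pi/\theta.\tag{11}$$

*Proof* Drop the index $k$. Let $h,z$ be as in (9) and put $w=u''-u'$. For large $k$ the constraints outside $I$ are inactive, so $w$ is supported in $I$. In particular $\theta=1$ if $I$ is empty. Subtracting the equations in (2), we get
$$z+\sum_jw_j\nabla g_j(\bar x)=a''-a'+o(\nu).\tag{12}$$
Moreover $g_j(x'')-g_j(x')=\langle\nabla g_j(\bar x),h\rangle+o(\nu)$, and complementarity gives
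$$w\cdot(g(x'')-g(x'))\ge w\cdot(b''-b').$$
Applying (12) to $h$ therefore yields
$$\langle z,h\rangle\le\langle a''-a',h\rangle-w\cdot(b''-b')+o(\nu^2)\le(\pi+o(1))\nu^2 .$$
This proves the first part of (11). By (9) it also gives $\|z\|\le(\sqrt{\Lambda\pi}+o(1))\nu$, and then (10) follows from (12).

For $j\in I^+$ both multipliers are eventually positive, so $g_j(x'')-g_j(x')=b_j''-b_j'$. This proves the second part of (11). □

**Lemma 2** *Let $E$ be reflexive, let $Q$ fulfil (A1) and (A2), and let $g(\bar x)\le0$. Suppose that, for some $c,c'>0$ and all $x$ in a neighbourhood of $\bar x$,*
$$f(x)\ge f(\bar x)+c\|x-\bar x\|^4-c'|b|\quad\text{whenever }g(x)\le b.\tag{13}$$
*Then $Q(p)$ has solutions for all small $p$, and all its minimizers tend to $\bar x$ as $p\to0$.*

*Proof* Fix a small $\rho>0$. For small $t>0$ the point $x_1=\bar x+t(x_0-\bar x)$ is strictly feasible, $\|x_1-\bar x\|<\rho$, and $f(x_1)<f(\bar x)+c\rho^4/2$.

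For small $p$, the point $x_1$ is a Slater point of $Q(p)$. By (13) its cost is smaller than that of every feasible point at distance $\rho$ from $\bar x$. By convexity the same holds for feasible points at larger distance. Weak compactness now shows that the minimum is attained, and every minimizer lies within $\rho$ of $\bar x$. Multipliers exist by the Slater condition. □

The next result is a version, for convex data in Banach spaces, of the known characterization of strong regularity by linear independence and a strong second order condition; see [6, 10, 15].

**Proposition 1** *Let $Q$ fulfil (A1) and (A2) and have a solution $(\bar x,\bar u)$. Then $Q$ is well-conditioned if and only if $\sigma>0$ and $\mu(\Phi,\bar x)>0$. In this case $\operatorname{cond}Q>0$, and $E$ is isomorphic to a Hilbert space.*

*Proof* Let $Q$ be well-conditioned. For $t>0$, take $a=t\sum_{j\in I}\nabla g_j(\bar x)$ and $b=0$. Then $\bar x$ is a minimizer of $Q(a,b)$ with the positive multipliers $\bar u_j+t$, $j\in I$. These are unique for small $t$, so $\sigma>0$.

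Let $x'\ne x''$ be near $\bar x$. For $x\in\{x',x''\}$, the pair $(x,\bar u)$ solves $Q(a,b)$ with
$$a=\nabla\mathcal L(x),\qquad b_j=g_j(x)\ \ (j\in I^+),\qquad b_j=\max\{0,g_j(x'),g_j(x'')\}\ \ (j\notin I^+).$$
The two parameters $p',p''$ tend to 0 as $x',x''\to\bar x$. With $h,z$ as in (9), we have $\|p''-p'\|\le(\Lambda+L)\|h\|$, so $\operatorname{cond}Q>0$. More precisely,
$$\|p''-p'\|=\|z\|+|Ah|+o(\|h\|).$$
If $[\Phi]\to0$ along a sequence of such pairs, then (9) gives $\|p''-p'\|=o(\|h\|)$. This contradicts $\operatorname{cond}Q<\infty$. Hence $\mu(\Phi,\bar x)>0$.

Conversely, assume both conditions. Near $\bar x$ we have $0<c_1\le[\Phi]\le c_2$, and $\nabla\Phi(\bar x)=0$. Hence both
$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\qquad\text{and}\qquad2\big(\Phi(\bar x+h)-\Phi(\bar x)\big)$$
lie between $c_1\|h\|^2$ and $c_2\|h\|^2$, for $x$ near $\bar x$ and small $h$. Average $\Phi(\bar x+\sum_i\pm h_i)$ over independent signs, one sign at a time. By homogeneity we obtain, for all finite families,
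$$\frac{c_1}{c_2}\sum_i\|h_i\|^2\le\mathbb E\Big\|\sum_i\pm h_i\Big\|^2\le\frac{c_2}{c_1}\sum_i\|h_i\|^2 .$$
Kwapień's theorem [12] states that a Banach space satisfying such inequalities is isomorphic to a Hilbert space. In particular $E$ is reflexive.

For $x=\bar x+h$ near $\bar x$ and $j\in I^+$,
$$\tfrac12\langle\nabla g_j(\bar x),h\rangle^2\le g_j(x)^2+O(\|h\|^4)\le\bar u_j|g_j(x)|+O(\|h\|^4).$$
If $g(x)\le b$, it follows that
$$f(\bar x)+\tfrac{c_1}2\|h\|^2\le\Phi(x)\le f(x)+2|\bar u||b|+O(\|h\|^4).$$
So Lemma 2 applies. For small $p$ the multipliers $u$ are supported in $I$, and
$$\sum_j(u_j-\bar u_j)\nabla g_j(x)=a-\nabla\mathcal L(x)\to0 .$$
Since $\sigma>0$, all solutions of $Q(p)$ tend to $(\bar x,\bar u)$.

If uniqueness or the Lipschitz estimate failed, there would be sequences as in Lemma 1 with $\pi=0$. Then $\theta=1$ by that lemma, and (11) gives $\mu(\Phi,\bar x)=0$, a contradiction. □

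**Lemma 3** *Let $E$ have an equivalent Hilbert norm $\|\cdot\|_H$. Let $\bar Q$ fulfil (A1) and (A2), have a solution $(\bar x,\bar u)$, and not be well-conditioned. Then $(\bar f+t\|\cdot-\bar x\|_H^4,\bar g)\in IC$ for all $t>0$.*

*Proof* The added term changes neither the solution $(\bar x,\bar u)$ nor the two quantities in Proposition 1. If $\bar g(x)\le b$ then $\bar f(x)\ge\bar f(\bar x)-\bar u\cdot b$. So the new problem satisfies (13), and Lemma 2 applies. □

Since $t$ may be arbitrarily small, we need not check solvability for $p\ne0$ when bounding the distance to $IC$ or $IC_0$ from above.

The iteration in part (a) of the next lemma is modelled on smooth variational principles [2].

**Lemma 4** *Let $E$ be a Hilbert space, and let $\psi$ be defined on a bounded open convex set $B$.*

*(a) If $\mu(\psi)=0$ and $\zeta>0$, there are a convex $\bar\psi$ and a point $z\in B$ with $\operatorname{Lip}\nabla(\bar\psi-\psi)\le10\zeta$ and $\mu(\bar\psi,z)=0$.*

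*(b) Let $t\ge0$, $\mu(\psi)\ge-t$ and $\mu(\psi,\bar x)\ge0$. There is $\chi$ such that $\psi+\chi$ is convex, $\chi(\bar x)=0$, $\nabla\chi(\bar x)=0$, $\operatorname{Lip}\nabla\chi\le2t$, and $[\chi](x',x'')\to0$ as $x',x''\to\bar x$.*

*Proof* Let $\beta_{z,\rho}$ be the squared distance to the closed ball of centre $z$ and radius $\rho/2$. It is convex, vanishes near $z$, and has a 2-Lipschitz gradient. Outside that ball its radial and tangential second derivatives are $2$ and $2-\rho/\|x-z\|$. Thus
$$\mu(\beta_{z,\rho},x)\ge1\quad\text{if }\|x-z\|>\rho .$$

(a) Put $\psi_0=\psi$, $\zeta_k=2^{-k}\zeta$ and $\rho_k=2^{-k}\rho_0$. Given $\psi_k$ with $\mu(\psi_k)=0$, use (7) to choose $z_k$ with $\mu(\psi_k,z_k)<\zeta_k$. After choosing $z_0$, fix $\rho_0$ so that the closed ball of radius $2\rho_0$ about $z_0$ lies in $B$. Define
$$t_k=\mu(\psi_k+2\zeta_k\beta_{z_k,\rho_k}),\qquad\psi_{k+1}=\psi_k+2\zeta_k\beta_{z_k,\rho_k}-\tfrac{t_k}2\|\cdot\|^2 .$$
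Then $0\le t_k<\zeta_k$ and $\mu(\psi_{k+1})=0$. Also $\mu(\psi_{k+1},x)>\zeta_k$ if $\|x-z_k\|>\rho_k$. Hence $\|z_{k+1}-z_k\|\le\rho_k$, and $z_k$ converges to some $z\in B$.

Since $\operatorname{Lip}\nabla(\psi_{k+1}-\psi_k)\le5\zeta_k$, the limit $\bar\psi$ of the $\psi_k$ is convex and satisfies the stated bound. Moreover $\mu(\bar\psi,z_k)\to0$, so $\mu(\bar\psi,z)=0$ by lower semicontinuity.

(b) Choose $\rho_k\downarrow0$ such that $\mu(\psi,x)\ge-2^{-k}t$ for $\|x-\bar x\|\le\rho_k$, and put
$$\chi=t\sum_{k\ge1}2^{-k}\beta_{\bar x,\rho_k}.$$
For $x\ne\bar x$, let $k$ be the least index with $\rho_k<\|x-\bar x\|$. Then $\mu(\chi,x)\ge2^{1-k}t$ and $\mu(\psi,x)\ge-2^{1-k}t$. By (7), $\psi+\chi$ is convex. Each term of the series vanishes near $\bar x$, and the gradient of the tail after $k$ terms is $2^{1-k}t$-Lipschitz. This gives the other assertions. □

The examples for Theorem 4 use a function whose Hessian oscillates on every rectangle. We obtain it by the Baire category method for differential inclusions; see [3, 9]. Put
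$$\eta=\tfrac1{100},\quad U=[-2,2]^2,\quad e=(1,1)^T,\quad Z_1=\operatorname{diag}(2,1),\quad Z_2=\operatorname{diag}(1,2).$$
Let $\mathcal H$ be the compact convex set of symmetric $2\times2$ matrices $H$ with
$$H_{11}\le2,\qquad H_{22}\le2,\qquad\operatorname{tr}H\ge3,\qquad|H_{12}|\le\eta .$$
Their eigenvalues lie in $[1-\eta,2+\eta]$.

**Lemma 5** *There is $\psi$ on $U$, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi\in\mathcal H$ a.e., which has the following property. Let $\phi$ have a Lipschitz gradient on an open convex set $V\subset U$, with $|e^T\nabla^2\phi\,e|\le\eta$ a.e.*

*(a) If $\psi+\phi$ is convex on $V$, then $\nabla^2\phi+Z_i+3\eta\,\mathrm{Id}\succeq0$ a.e., for $i=1,2$.*

*(b) If $\frac32\|\cdot\|^2-\psi+\phi$ is convex on $V$, then $\nabla^2\phi+(1+3\eta)\mathrm{Id}\succeq0$ a.e.*

*Proof* All intervals below have rational endpoints and positive length, and rectangles are products of such intervals.

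*Step 1: choice of $\psi$.* Let $\mathcal X$ be the set of functions on $U$ with Lipschitz gradient and Hessian in $\mathcal H$ a.e., with the $C^1$ metric. The mean of the Hessian over a rectangle is a boundary integral of the gradient, so it is continuous in this metric. By Lebesgue's differentiation theorem, $\mathcal X$ is complete. Smooth functions with Hessians in the interior of $\mathcal H$ are dense in $\mathcal X$. Indeed, pass to $\lambda^{-2}\psi(\lambda\,\cdot)$ with $\lambda<1$, mollify, and take a convex combination with $\frac78\|\cdot\|^2$.

Fix a rectangle $J_1\times J_2\subset U$ and a rational $\zeta>0$. Consider the following conditions on $\psi\in\mathcal X$.

(i) For some interval $J\subset J_2$, the mean of $\partial_{22}\psi$ over $J_1\times J$ exceeds $2-\zeta$.

(ii) For some interval $J\subset J_2$, the mean of $\operatorname{tr}\nabla^2\psi$ over $J_1\times J$ is less than $3+\zeta$.

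Each defines an open set. To prove density, let $\psi$ be smooth with Hessians in the interior of $\mathcal H$, and let $t_0$ be interior to $J_2$. Put
$$c(s)=2-\partial_{22}\psi(s,t_0)\ \text{ for (i)},\qquad c(s)=3-\operatorname{tr}\nabla^2\psi(s,t_0)\ \text{ for (ii)}.$$
In both cases $\nabla^2\psi(s,t_0)+\operatorname{diag}(0,c(s))\in\mathcal H$. Take a smooth $\xi$ on $\mathbb R$ such that $0\le\xi''\le1$, $\xi''=1$ near 0, and $\xi''=0$ outside $[-1,1]$. For $0<\lambda<1$ and small $\omega>0$ define
$$\psi_\omega(s,t)=\psi(s,t)+\lambda c(s)\,\omega^2\xi\big((t-t_0)/\omega\big).$$
Since $\xi'$ is bounded, $\psi_\omega\to\psi$ in $C^1$ as $\omega\to0$, and uniformly on $U$
$$\nabla^2\psi_\omega=\nabla^2\psi+\lambda\,\xi''\big((t-t_0)/\omega\big)\operatorname{diag}(0,c(s))+O(\omega).$$
For fixed $\lambda<1$ and small $\omega$, these matrices lie in $\mathcal H$. If $\lambda$ is close to 1 and $\omega$ is small, the required condition holds on a thin strip about $t=t_0$. This proves density.

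By Baire's theorem, some $\psi\in\mathcal X$ satisfies (i) and (ii), and their analogues with the variables exchanged, for all rectangles and all rational $\zeta>0$. Subtract an affine function so that $\psi(0)=0$ and $\nabla\psi(0)=0$.

*Step 2: passing to a thinner rectangle.* Let $J_1\times J_2\subset V$ with $J_1=[s_0,s_1]$ and $|J_2|\le\zeta|J_1|$. For $J\subset J_2$, the mean of the first column of $\nabla^2\phi$ over $J_1\times J$ is the mean over $t\in J$ of
$$\frac{\nabla\phi(s_1,t)-\nabla\phi(s_0,t)}{|J_1|}.$$
This quotient varies by $O(\zeta)$ on $J_2$, with a constant depending only on $\operatorname{Lip}\nabla\phi$. By symmetry of the Hessian, replacing $J_2$ by $J$ changes its mean by $\operatorname{diag}(0,c)+O(\zeta)$. Testing with $e$ shows that we can take $|c|\le2\eta$.

The same holds with the variables exchanged. It also holds for $\psi$, apart from the bound on $c$.

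*Step 3: conclusion.* Let $\mathcal K$ be the closed convex hull of the means of $(\nabla^2\psi,\nabla^2\phi)$ over rectangles in $V$. This set is compact.

Let $z$ be a Lebesgue point of $\nabla^2\phi$, and let $\zeta>0$ be rational. Choose a small rectangle $J_1\times J_2\ni z$ with $|J_1|=\zeta|J_2|$, on which the mean of $\nabla^2\phi$ is within $\zeta$ of $\nabla^2\phi(z)$. By the analogue of (i), there is $J_1'\subset J_1$ such that the mean of $\partial_{11}\psi$ on $J_1'\times J_2$ exceeds $2-\zeta$.

Divide $J_2$ into equal intervals of length at most $\zeta|J_1'|$. In each of the resulting rectangles choose a strip by (ii). Now average the means over these strips with equal weights. By Step 2 we obtain $(H,Y)\in\mathcal K$ with
$$H\in\mathcal H,\quad H_{11}\ge2-O(\zeta),\quad\operatorname{tr}H\le3+\zeta,\quad Y=\nabla^2\phi(z)+\operatorname{diag}(c',c'')+O(\zeta),$$
where $|c'|,|c''|\le2\eta$. Letting $\zeta\to0$, we find $(H,Y)\in\mathcal K$ such that, in the spectral norm,
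$$\|H-Z\|\le\eta,\qquad\|Y-\nabla^2\phi(z)\|\le2\eta,\tag{14}$$
with $Z=Z_1$. Exchanging the variables gives a pair satisfying (14) with $Z=Z_2$. Using (i) in place of (ii) gives one with $Z=2\,\mathrm{Id}$.

In case (a), $H+Y\succeq0$ on $\mathcal K$. In case (b), $3\,\mathrm{Id}-H+Y\succeq0$ on $\mathcal K$. Both conclusions follow from (14). □

**Proof of Theorem 1** We prove (4) whenever $E$ is isomorphic to a Hilbert space.

*The lower bound.* Suppose that $\bar Q\in IC$ and $d=\operatorname{dist}(Q,\bar Q)<\min\{\mu(f),\tau(g)\}$. By (3), $\mu(\bar f)\ge\mu(f)-d>0$. For mixed $w$ with $|w|_\infty=1$, (3) also gives
$$\Big\|\sum_jw_j\nabla\bar g_j(x)\Big\|\ge\tau(g)-d>0\qquad(x\in B).$$
Together with (8) for $\bar Q$, this shows that the active gradients at a solution of $\bar Q$ are independent. By Proposition 1, $\bar Q$ is well-conditioned, a contradiction.

*The bound by $\mu(f)$.* We begin with a rank one perturbation, as in [4]. Let $t>\mu(f)$. Choose a pair with $[f](x',x'')<t$, and a functional $\ell$ of norm 1 which equals 1 on the direction of this pair. Let $t_0$ be the largest number for which $f_0=f-t_0\ell^2/2$ is convex. Then $0\le t_0<t$. Since $0\le[\ell^2/2]\le1$, maximality gives $\mu(f_0)=0$.

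Vanishing of $\mu$, global or local, is unaffected by equivalent renorming. So Lemma 4(a), applied in a Hilbert norm with small $\zeta$, gives a convex $\bar\psi$ and $z\in B$ with
$$\operatorname{Lip}\nabla(\bar\psi-f)<t,\qquad\mu(\bar\psi,z)=0 .$$
Put $\bar f=\bar\psi-\langle\nabla\bar\psi(z),\cdot\rangle$ and $\bar g_j=g_j-g_j(z)-1$. Then $\bar Q$ fulfils (A1) and (A2) and has the solution $(z,0)$. It is not well-conditioned, by Proposition 1. By (3) and Lemma 3, $\operatorname{dist}(Q,IC)\le t$.

*The bound by $\tau(g)$.* Let $t>\tau(g)$. Choose $z\in B$, a mixed $w$ and an index $i$ with $|w|_\infty=|w_i|=1$, such that $\ell=\sum_jw_j\nabla g_j(z)$ has norm less than $t$. Let $\mathcal C$ be the open set of families $c\in(E^*)^q$ with
$$\sum_j\|c_j-\nabla g_j(z)\|<t .$$
A *relation* of $c$ is a nonzero vector $v$ with $\sum_jv_jc_j=0$. Subtracting $w_i\ell$ from $\nabla g_i(z)$ gives a member of $\mathcal C$ with a mixed relation.

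Among all members of $\mathcal C$ and their mixed relations, choose $c$ and a relation whose support $J$ has least cardinality. We claim that $(c_j)_{j\in J}$ may be assumed to have no nonnegative relation. If it has one, its relations contain a plane $\Pi\subset\mathbb R^J$, apart from the origin.

- If $J$ has two elements, both functionals vanish. Replace both by the same small nonzero functional.
- If $J$ has at least three elements, apply to $(c_j)_{j\in J}$ a generic linear recombination close to the identity. The family stays in $\mathcal C$, and the coordinate hyperplanes cut the new plane $\Pi$ in distinct lines. The pointed cone $\Pi\cap\mathbb R_+^J$ has at most two boundary rays in $\Pi$, so at most two of these lines contain a nonzero nonnegative vector. A third line is spanned by a mixed relation with smaller support, a contradiction.

This proves the claim. By Gordan's theorem of the alternative [13], there is $h$ with $\langle c_j,h\rangle<0$ for all $j\in J$. Define $\bar f=f-\langle\nabla f(z),\cdot\rangle$ and
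$$\bar g_j(x)=\begin{cases}g_j(x)-g_j(z)+\langle c_j-\nabla g_j(z),x-z\rangle,&j\in J,\\g_j(x)-g_j(z)-1,&j\notin J.\end{cases}$$
For small $\lambda>0$, the point $z+\lambda h$ is a Slater point of $\bar Q$. The pair $(z,0)$ is a solution, and the active gradients are dependent. Proposition 1, Lemma 3 and (3) give $\operatorname{dist}(Q,IC)\le t$. □

**Proof of Corollary 1** Positivity of $\operatorname{cond}Q$ and $\sigma$ is part of Proposition 1. Write $\mu=\mu(f)$ and $\pi=1/\operatorname{cond}Q$. Apply Lemma 1 to sequences realizing the condition number, passing to a subsequence so that $\theta$ exists. Since $\mu\le[\mathcal L]\le\Lambda$, we get $\mu\theta^2\le\pi$.

If $\mu\le\pi$, both estimates follow from (4). Assume $\mu>\pi$, so that $\theta<1$ and $I$ is nonempty. By (10),
$$\sqrt\mu=\sqrt\mu\,\theta+\sqrt\mu(1-\theta)\le\sqrt\pi+\sqrt\mu\,\frac{\pi+\sqrt{\Lambda\pi}}\sigma\le\sqrt\pi\Big(1+\frac{2\Lambda}\sigma\Big).$$
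This proves (5). Similarly,
$$\min\{\mu,\sigma\}\le\mu\theta+\sigma(1-\theta)\le\pi+2\sqrt{\Lambda\pi}.$$
Let $w$ attain the minimum defining $\sigma$. If $w$ is mixed, then $\tau(g)\le q\sigma$. Otherwise (8) gives $\mu\le F\le F\Delta\sigma/\varepsilon$. In either case
$$\min\{\mu,\tau(g)\}\le\max\{q,F\Delta/\varepsilon\}\min\{\mu,\sigma\},$$
and (6) follows from (4). □

**Proof of Theorem 2** We use Robinson's contraction argument [15]; see also [14] for the Lipschitz calculus involved. Suppose that $\bar Q\in IC_0$, that $d=\operatorname{dist}(Q,\bar Q)$, and that $d\kappa<1$ for some $\kappa>\operatorname{cond}Q$.

The map $R=\bar K-K$ is $d$-Lipschitz on $B\times D$ and vanishes at $(\bar x,\bar u)$. By (2), a pair $(x,u)$ solves $\bar Q(p)$ if and only if it solves $Q(p-R(x,u))$.

Let $X\subset B\times D$ be a sufficiently small closed ball about $(\bar x,\bar u)$. The map $s$ is $\kappa$-Lipschitz near 0. Hence, for small $p$,
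$$\xi\mapsto s(p-R(\xi))$$
is a contraction from $X$ into its interior. Its fixed point is the only solution of $\bar Q(p)$ in $X$, and is Lipschitz in $p$ with constant $\kappa/(1-d\kappa)$. The solution set is convex, so there are no other solutions. Thus $\bar Q$ is well-conditioned, a contradiction. □

**Proof of Theorem 3** The letter $C$ denotes constants depending only on $M$. Note that $\Lambda\le M+M^2$. Put
$$\pi=1/\operatorname{cond}Q\le1,\qquad\lambda=\pi^{1/(N(Q)+2)}.$$
We construct a problem $\bar Q$ which fulfils (A1), has the solution $(\bar x,\bar u)$, violates one of the two conditions of Proposition 1, and satisfies
$$\bar g(\bar x)=g(\bar x),\qquad\operatorname{dist}(Q,\bar Q)\le C\lambda .$$
Then $|\bar g(x_0)-g(x_0)|\le C\lambda\Delta$ by (3). So (A2) holds for $\bar Q$ once $\operatorname{cond}Q$ exceeds a constant depending on $M$, and Lemma 3 ends the proof.

Adding a linear function to $\bar f$ changes neither the distance nor the conditions of Proposition 1. Stationarity at $(\bar x,\bar u)$ can therefore always be restored at the end. Apply Lemma 1 as in the proof of Corollary 1.

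*Case $\theta\le1/2$.* By (10), $\sigma\le C\sqrt\pi\le C\lambda$. Choose $w$ supported in $I$, with $|w|_\infty=|w_i|=1$, such that $\ell=\sum_jw_j\nabla g_j(\bar x)$ has norm at most $q\sigma$. Replace $g_i$ by $g_i-w_i\langle\ell,\cdot-\bar x\rangle$. The active gradients become dependent, as required.

*Case $\theta>1/2$.* Write $g_0=f$. By (11) and convexity of the data,
$$\limsup[g_j](x_k',x_k'')\le4M\pi\quad(j\in I^+\cup\{0\}),\qquad\limsup|Av_k|\le2\pi.\tag{15}$$
Let $\Sigma$ be the set of $j\in I^+\cup\{0\}$ for which $g_j$ is $C^2$ near $\bar x$, and put $G_j=\nabla^2g_j(\bar x)$. Consider the quadratic form
$$T(h)=\sum_{j\in I^+}\langle\nabla g_j(\bar x),h\rangle^2+\sum_{j\in\Sigma}\|G_jh\|^2\le C\|h\|^2 .$$
For $j\in\Sigma$ we have $[g_j](x_k',x_k'')=\langle G_jv_k,v_k\rangle+o(1)$ and $\|G_jh\|^2\le M\langle G_jh,h\rangle$. Hence (15) gives
$$\limsup T(v_k)\le C\pi.\tag{16}$$

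We next find a unit vector $v$ with $T(v)\le C\lambda^2$, and pairs $z_k',z_k''\to\bar x$ whose directions tend to $v$. For each $j\in I^+\cup\{0\}$ we also find a convex $\tilde g_j$, with the same value and gradient as $g_j$ at $\bar x$, such that
$$\operatorname{Lip}\nabla(\tilde g_j-g_j)\le C\lambda,\qquad[\tilde g_j](z_k',z_k'')\to0.\tag{17}$$

If $N(Q)=0$, take $v=v_m$ for a large $m$, and put $z_k'=\bar x$, $z_k''=\bar x+v/k$.

If $N(Q)=1$, let $g_i$ be the exceptional function, and put
$$\psi=g_i+\tfrac\lambda2T(\cdot-\bar x),\qquad t=\mu(\psi,\bar x).$$
By (15) and (16), $0\le t\le C\pi=C\lambda^3$. Choose $z_k',z_k''\to\bar x$ with $[\psi](z_k',z_k'')\to t$. Since the dimension is finite, we may assume that their directions converge to a unit vector $v$. As $[g_i]\ge0$, we have $\lambda T(v)\le t$, and so $T(v)\le C\lambda^2$. Apply Lemma 4(b) to $\psi-\frac t2\|\cdot-\bar x\|^2$. The resulting convex function $\tilde g_i$ satisfies (17).

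In both cases it remains to treat $j\in\Sigma$. Let $P$ be the orthogonal projection onto $v^\perp$. Then
$$\|PG_jP-G_j\|\le2\|G_jv\|\le C\lambda .$$
The function
$$g_j(x)+\tfrac12\langle(PG_jP-G_j)(x-\bar x),x-\bar x\rangle$$
has Hessian $PG_jP\succeq0$ at $\bar x$, and this Hessian annihilates $v$. Lemma 4(b), with the constant $2\|G_jv\|$, gives $\tilde g_j$ satisfying (17).

Finally let $\bar f$ be $\tilde g_0$ plus the appropriate linear function. Put $\bar g_j=g_j$ for the constraints with $j\notin I^+$, and
$$\bar g_j=\tilde g_j-\langle\nabla g_j(\bar x),v\rangle\langle v,\cdot-\bar x\rangle\qquad(j\in I^+).$$
By (3), (17) and $T(v)\le C\lambda^2$, we have $\operatorname{dist}(Q,\bar Q)\le C\lambda$. Moreover $\langle\nabla\bar g_j(\bar x),v\rangle=0$ for $j\in I^+$. By (17), the function $\bar\Phi$ associated with $\bar Q$ satisfies $[\bar\Phi](z_k',z_k'')\to0$. Hence $\mu(\bar\Phi,\bar x)=0$. □

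**Proof of Theorem 4** Example 3 settles $N=0$. For the other cases let $B$ be the unit disc, $q=1$ and $r=3$. Take $\psi$ from Lemma 5, and put
$$w=(1,-1)^T,\qquad Sx=\delta x_1w+x_2e .$$
The linear map $S$ is invertible, and $V=SB\subset U$. For any $\phi$,
$$\partial_{22}(\phi\circ S)=(e^T\nabla^2\phi\,e)\circ S\quad\text{a.e.}\tag{18}$$
In both problems below the solution is $\bar x=0$, $\bar u=1$. The Lagrangian is strongly convex, $\nabla g(0)=(0,1)$, and $g(0,-1/6)\le-1/12$. So the problems are well-conditioned by Proposition 1, and they belong to one class $\mathcal P(M)$ for all $\delta$.

*The case $N=1$.* Let
$$f(x)=\delta\psi(Sx)-x_2,\qquad g(x)=x_2 .$$
Since $\partial_{11}f\le5\delta^3$ a.e., we have $|\partial_1f(t,0)|\le5\delta^3|t|$. For small $t$, the point $(t,0)$ with multiplier $-\partial_2f(t,0)$ solves the problem with $a=(\partial_1f(t,0),0)$ and $b=0$. Thus $\operatorname{cond}Q_\delta\ge1/(5\delta^3)$. It suffices to prove that $\operatorname{dist}(Q_\delta,IC_0)\ge\eta\delta$.

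Suppose that $\bar Q\in IC_0$ is at smaller distance, and write $\bar f=f+\delta\,\phi\circ S$. By (3) and (18), Lemma 5(a) applies to $\phi$. Almost everywhere, the matrices
$$X_i=\nabla^2\phi+Z_i+3\eta\,\mathrm{Id}\qquad(i=1,2)$$
are therefore positive semidefinite. They satisfy
$$w^TX_1w=w^TX_2w=:m,\qquad e^TX_ie\le3+7\eta,\qquad e^T(X_1-X_2)w=2 .$$
The Cauchy–Schwarz inequality gives $2\le2\sqrt{m(3+7\eta)}$, so $m\ge1/(3+7\eta)$.

The matrix $W=\nabla^2(\psi+\phi)$ is positive semidefinite. Since $w^T\nabla^2\psi\,w\ge3-2\eta$, we get
$$w^TWw\ge m-8\eta>4/25,\qquad e^TWe\le4+3\eta<9 .$$
By the triangle inequality for the seminorm defined by $W$,
$$(w+\lambda e)^TW(w+\lambda e)\ge1/100\qquad\text{for }|\lambda|\le1/10 .$$
Now $S(1,\lambda\delta)=\delta(w+\lambda e)$. By mollification, $[\bar f]$ has a positive lower bound on all segments in $B$ parallel to a vector $(1,\lambda\delta)$ with $|\lambda|\le1/10$.

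By (3), $\|\nabla\bar g(0)-(0,1)\|<\eta\delta$. So $\nabla\bar g(0)\ne0$, and its kernel is spanned by a vector $(1,\lambda\delta)$ with $|\lambda|\le\eta/(1-\eta)<1/10$. If $\mu(\bar\Phi,0)=0$, there would be pairs with $[\bar f]\to0$ whose directions approach this kernel. We have just excluded this. By Proposition 1, $\bar Q$ is well-conditioned, a contradiction.

*The case $N=2$.* Let
$$f(x)=\psi(Sx)-x_2,\qquad g(x)=\tfrac32\|Sx\|^2-\psi(Sx)+x_2 .$$
Both functions are convex, and $\mathcal L(x)=3(\delta^2x_1^2+x_2^2)$. The pair $((t,0),1)$ solves the problem with $a=(6\delta^2t,0)$ and $b=g(t,0)=O(t^2)$. Hence $\operatorname{cond}Q_\delta\ge1/(6\delta^2)$.

Suppose that $\bar Q\in IC_0$ is at distance less than $\eta/2=1/200$. Write $\bar f=f+\phi_1\circ S$ and $\bar g=g+\phi_2\circ S$. Taking $y=0$ and $y=1$ in the definition of the distance shows that $\nabla(\bar f-f)$ and $\nabla(\bar g-g)$ are $\eta$-Lipschitz. By (18), Lemma 5 applies to $\phi_1$ and $\phi_2$. The mean of the two inequalities in part (a), together with part (b), gives a.e.
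$$\nabla^2\phi_1\succeq-(\tfrac32+3\eta)\mathrm{Id},\qquad\nabla^2\phi_2\succeq-(1+3\eta)\mathrm{Id}.$$
Therefore
$$\nabla^2\big((\bar f+\bar g)\circ S^{-1}\big)=3\,\mathrm{Id}+\nabla^2\phi_1+\nabla^2\phi_2\succeq(\tfrac12-6\eta)\mathrm{Id}.$$
The Lagrangian of $\bar Q$ is thus strongly convex, and $\nabla\bar g(0)\ne0$ by (3). Proposition 1 again gives a contradiction. □

**Proof of Theorem 5** By Proposition 1, $E$ is isomorphic to a Hilbert space. Theorem 1 was proved under this assumption, and the proofs of Corollary 1 and Theorem 2 need nothing further. The proof of Theorem 3 uses finite dimension only when $N(Q)=1$. □
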